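\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{aproposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Zg}{\mathcal{Z}_\gamma}
\newcommand{\SK}{\mathcal{S}_{\rm KKT}}
\newcommand{\XK}{\mathcal{X}_{\rm KKT}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\ol}{\overline{\lambda}}
\newcommand{\om}{\overline{\mu}}
\newcommand{\Pg}{\ensuremath{({\rm P}_\gamma)}}
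\newcommand{\Mg}{\ensuremath{({\rm M}_\gamma)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\epi}{epi}

\title{Strong calmness from the primal estimate alone:
a topological criterion for degenerate conic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Pan split the strong calmness of the KKT solution mapping of a conic program into two parts: the pseudo-isolated calmness of the stationary point mapping and the calmness of the multiplier set mapping. We ask when the first part forces the second. It does so, with no constraint qualification, whenever the set of critical directions of negative curvature is empty or is not contractible. In the same situation, a H\"older exponent $1/(2-\gamma)$ for the stationary points forces the exponent $\gamma$ for the multipliers. We also give a necessary and sufficient condition on the critical cone and the second-order form for the implication to hold in every program with these data. For a class of data of Lorentzian signature, the implication fails exactly when two explicit subsets of a sphere are both contractible. Consequently no algorithm decides the condition, even for rational polyhedral critical cones in $\R^{13}$ and one fixed quadratic form.
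\end{abstract}

\section{Introduction}\label{sec1}

Let $\mathbb{X}$ and $\mathbb{Y}$ be Euclidean spaces, let $f\!:\mathbb{X}\to\R$ and $g\!:\mathbb{X}\to\mathbb{Y}$ be of class $C^2$, and let $\K\subseteq\mathbb{Y}$ be closed and convex. Our object is the family of problems
\begin{equation}\label{prob}
 \min_{x\in\mathbb{X}}\big\{f(x)-\ip{a}{x}:\ g(x)-b\in\K\big\},
 \qquad (a,b)\in\mathbb{X}\times\mathbb{Y}.
\end{equation}
With $L(x,\lambda):=f(x)+\ip{\lambda}{g(x)}$, its KKT points, stationary points and multipliers are collected in
\begin{align*}
 \SK(a,b)&:=\{(x,\lambda)\mid \nabla_xL(x,\lambda)=a,\ \lambda\in\N_\K(g(x)-b)\},\\
 \XK(a,b)&:=\{x\mid (x,\lambda)\in\SK(a,b)\text{ for some }\lambda\},\\
 \M(x,a,b)&:=\{\lambda\mid (x,\lambda)\in\SK(a,b)\}.
\end{align*}
Fix $(\ox,\ol)\in\SK(0,0)$ and put $\Lambda:=\M(\ox,0,0)$. The only standing assumption is that $\K$ is $C^2$-cone reducible at the point $\oy:=g(\ox)$. In particular, $\Lambda$ may be unbounded.

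\begin{definition}
Let $\gamma\in(0,1]$. Property \Pg, respectively \Mg, holds at $(\ox,\ol)$ if there is $\kappa>0$ such that
\begin{align}
 \|x-\ox\|&\le\kappa\big(\|a\|+\|b\|^{1/(2-\gamma)}\big),\tag{${\rm P}_\gamma$}\\
 \dist(\lambda,\Lambda)&\le\kappa\|(x-\ox,a,b)\|^{\gamma}\tag{${\rm M}_\gamma$}
\end{align}
for all $(x,\lambda,a,b)$ near $(\ox,\ol,0,0)$ with $(x,\lambda)\in\SK(a,b)$.
\end{definition}

In the language of Liu and Pan \cite{LP19}, $({\rm P}_1)$ is the \emph{pseudo-isolated calmness} of $\XK$ and $({\rm M}_1)$ is the calmness of $\M$. By \cite[Theorems 3.1 and 3.2]{LP19}, their conjunction is the \emph{strong calmness} of $\SK$, that is, the local estimate
\[
 \|x-\ox\|+\dist(\lambda,\Lambda)\le\kappa\|(a,b)\|,
\]
and this is equivalent to the primal-dual error bound used in the analysis of stabilized SQP and augmented Lagrangian methods.

\medskip

For polyhedral $\K$, property $({\rm M}_1)$ is automatic and $({\rm P}_1)$ amounts to the noncriticality of $\ol$ \cite{IS12,IS13}. For nonpolyhedral $\K$ the two properties have been treated as separate requirements. Sufficient conditions for both are given in \cite{CST16,ZZ18,LP19}. Mordukhovich and Sarabi \cite[Theorem 5.6]{MS19} assume $({\rm M}_1)$ and derive strong calmness from noncriticality and a closedness condition. Hang, Mordukhovich and Sarabi \cite[Theorem 3.1]{HMS} assume $({\rm M}_1)$ and second-order sufficiency. Zheng and Ding \cite{ZD26} recently proved that noncriticality and strong calmness are equivalent in semidefinite programming under a joint error bound for the equality and complementarity constraints.

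Less is known in the direction from $x$ to $\lambda$. There are examples in which both estimates fail together; see \cite[Example 4.54]{BS00} and \cite[Section 5]{MS19}. The closest general fact known to us is that, under a constraint qualification, Lipschitz behavior of optimal solutions along a path forces a linearized problem to be solvable \cite[Chapter 4]{BS00}. This suggests a question about the decomposition of Liu and Pan which does not seem to have been raised: \emph{when is its second half redundant?}

\medskip

We answer it in terms of the critical cone $\C$ and the second-order form $q$ at $(\ox,\ol)$, which is the Hessian of the Lagrangian together with the sigma term. Section \ref{sec3} characterizes \Pg\ and \Mg\ through one family of convex sets. Section \ref{sec4} determines the pairs $(\C,q)$ for which \Pg\ implies \Mg\ in every program (Theorem \ref{dichotomy}). It then proves that the implication holds unless
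\[
 \C_-:=\{\xi\in\C\mid q(\xi)<0\}
\]
is contractible (Theorem \ref{topological}). The empty set is not contractible, so under the second-order necessary condition at $\ol$, pseudo-isolated calmness and strong calmness are the same property. Section \ref{sec5} shows that the topology is intrinsic to the question. For a class of Lorentzian pairs we obtain a topological condition that is necessary and sufficient (Theorem \ref{lorentz}), and we deduce that redundancy is algorithmically undecidable (Corollary \ref{undecidable}).

\medskip

Below, $\B_r(z)$ is the closed ball of radius $r$ about $z$, and $\B_r:=\B_r(0)$. For a closed convex set $Z$ we write $\Pi_Z$, $\sigma_Z$ and $\N_Z$ for its projection, support function and normal cone, with $\N_Z(z)=\emptyset$ if $z\notin Z$. The negative polar of a cone $\C$ is $\C^\circ$, and $\C^*:=-\C^\circ$. Limits of sets are in the sense of Painlev\'e--Kuratowski, and $\partial$ is the Clarke subdifferential.

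\section{Preliminaries}\label{sec2}

Reducibility at $\oy$ \cite[Definition 3.135]{BS00} provides a pointed closed convex cone $D$ and a $C^2$ mapping $\Xi$ such that $\Xi(\oy)=0$, the derivative $J:=\Xi'(\oy)$ is onto, and $\K$ coincides with $\Xi^{-1}(D)$ near $\oy$. Every closed convex cone is reducible at the origin, with a linear $\Xi$. Near $\oy$ one has $\N_\K(y)=\nabla\Xi(y)\N_D(\Xi(y))$, so $\ol=J^*\om$ for a unique $\om\in D^\circ$. Put
\begin{gather*}
 G:=\Xi\circ g,\qquad A:=G'(\ox),\qquad H:=\nabla^2(f+\ip{\om}{G})(\ox),\qquad q(\xi):=\ip{H\xi}{\xi},\\
 w(\mu):=\nabla f(\ox)+A^*\mu=A^*(\mu-\om),\qquad M_t:=\{\mu\in D^\circ\mid\|w(\mu)\|\le t\}.
\end{gather*}
Then $\Lambda=J^*M_0$. The critical cone is $\C=A^{-1}(D\cap\om^\perp)=A^{-1}\N_{D^\circ}(\om)$, which is the polar of $w(D^\circ)$. Hence
\begin{equation}\label{polar}
 \C^\circ={\rm cl}\,\big(\R_+\,w(D^\circ)\big).
\end{equation}
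For $\xi\in\C$ we have $q(\xi)=\ip{\xi}{\nabla^2_{xx}L(\ox,\ol)\xi}-\sigma\big(\ol,\mathcal{T}^2_\K(\oy,g'(\ox)\xi)\big)$ by \cite[Lemma 2.2]{LP19}. Thus $q|_\C$ does not depend on the reduction.

A \emph{KKT sequence} is a sequence $(\ox+u^k,\lambda^k,a^k,b^k)\to(\ox,\ol,0,0)$ with $(\ox+u^k,\lambda^k)\in\SK(a^k,b^k)$. Finitely many terms are discarded without comment.

\begin{lemma}\label{linearize}
{\bf(a)} For each KKT sequence there are $z^k\in D$ and $\mu^k\in\N_D(z^k)$ with $\mu^k\to\om$, $\lambda^k=J^*\mu^k+O(\|u^k\|+\|b^k\|)$ and
\begin{align}
 z^k&=Au^k+O(\|b^k\|+\|u^k\|^2),\label{lin-z}\\
 a^k&=Hu^k+w(\mu^k)+O(\|b^k\|)+o(\|u^k\|).\label{lin-a}
\end{align}
{\bf(b)} If $(u^k,z^k,\mu^k)\to(0,0,\om)$ and $\mu^k\in\N_D(z^k)$, then some KKT sequence with these $u^k$ satisfies \eqref{lin-a} and $b^k=O(\|z^k-Au^k\|+\|u^k\|^2)$.

\noindent{\bf(c)} \Mg\ holds if and only if there is $\kappa>0$ with $\dist(\mu,M_0)\le\kappa\|w(\mu)\|^\gamma$ for all $\mu\in D^\circ$ near $\om$.
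\end{lemma}
\begin{proof}
{\bf(a)} Let $x^k:=\ox+u^k$, $y^k:=g(x^k)-b^k$ and $z^k:=\Xi(y^k)$. Write $\lambda^k=\nabla\Xi(y^k)\mu^k$ with $\mu^k\in\N_D(z^k)$. The maps $\nabla\Xi(y^k)$ converge to the injective map $J^*$, so $\mu^k\to\om$. Taylor's formula gives the estimate for $\lambda^k$ and \eqref{lin-z}. It also gives \eqref{lin-a}, since
\[
 a^k=\big[\nabla f(x^k)+\nabla G(x^k)\om\big]+w(\mu^k)+\big(\nabla G(x^k)-A^*\big)(\mu^k-\om)+O(\|b^k\|).
\]

\noindent{\bf(b)} As $J$ is onto, $\Xi$ is metrically regular near $\oy$. So there are $y^k$ with $\Xi(y^k)=z^k$ and $g(x^k)-y^k=O(\|G(x^k)-z^k\|)$. Take $b^k:=g(x^k)-y^k$, $\lambda^k:=\nabla\Xi(y^k)\mu^k$ and $a^k:=\nabla_xL(x^k,\lambda^k)$, and repeat the computation in (a).

\smallskip\noindent{\bf(c)} For necessity, use $(\ox,J^*\mu)\in\SK(w(\mu),0)$ and the injectivity of $J^*$. For sufficiency, note that along any KKT sequence (a) gives $w(\mu^k)=O(\|(u^k,a^k,b^k)\|)$ and $\dist(\lambda^k,\Lambda)\le\|J\|\dist(\mu^k,M_0)+O(\|u^k\|+\|b^k\|)$.
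\end{proof}

The next definition applies to any \emph{pair} $(\C,q)$ made of a closed convex cone and a quadratic form $q(\xi)=\ip{H\xi}{\xi}$, with $H$ self-adjoint, in a Euclidean space.

\begin{definition}
A nonempty closed convex set $Z$ is \emph{admissible} if $Z+\C^\circ\subseteq Z\subseteq\C^\circ$. With such a set we associate the inclusion
\begin{equation}\label{IZ}
 \xi\in\N_Z(-H\xi),\qquad\text{equivalently}\qquad 0\in H\xi+\partial\sigma_Z(\xi).\tag{${\rm I}_Z$}
\end{equation}
The pair is an \emph{$R_0$ pair} if \eqref{IZ} has no nonzero solution for $Z=\C^\circ$. An $R_0$ pair is \emph{essential} if \eqref{IZ} has a solution for every admissible $Z$, and \emph{inessential} otherwise.
\end{definition}

The term $R_0$ comes from complementarity theory \cite[Section 2.5]{FP03}. The property can be restated as
\begin{equation}\label{R0}
 \xi\in\C\setminus\{0\},\quad H\xi\in\C^*\quad\Longrightarrow\quad q(\xi)>0.
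\end{equation}
Every solution of \eqref{IZ} satisfies $\xi\in\C$ and $H\xi\in\C^*$. The only admissible set containing $0$ is $\C^\circ$, so $\xi=0$ is a solution exactly when $Z=\C^\circ$.

Call two pairs \emph{isomorphic} if a linear bijection between the spans of the cones matches the cones and the forms. The support functions of admissible sets are the closed sublinear functions that have domain $\C$ and are nonpositive there. Moreover, \eqref{IZ} says that $\xi\in\C$ and $\ip{H\xi}{\xi'-\xi}+\sigma_Z(\xi')\ge\sigma_Z(\xi)$ for all $\xi'\in\C$. Hence both the $R_0$ property and essentiality are invariant under isomorphism. They are also unchanged when $H$ is multiplied by a positive number.

\section{Equivalent characterizations}\label{sec3}

Both \Pg\ and \Mg\ can be read off from magnified images of small pieces of $D^\circ$. Consider points $\nu^k\in D^\circ$ and positive numbers $t_k,s_k$ such that
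\begin{equation}\label{scales}
 \nu^k\to\om,\qquad s_k\to0,\qquad t_k^\gamma/s_k\to0,\qquad w(\nu^k)=O(t_k),
\end{equation}
and form the compact convex sets
\[
 Z_k:=t_k^{-1}\,w\big(D^\circ\cap\B_{s_k}(\nu^k)\big).
\]
Let $\Zg$ be the family of limits of all convergent sequences $\{Z_k\}$ obtained in this way. It does not depend on $H$.

\begin{lemma}\label{limits}
Every such sequence $\{Z_k\}$ has a convergent subsequence. Every member of $\Zg$ is admissible, and $\C^\circ\in\Zg$.
\end{lemma}
\begin{proof}
Along a subsequence, $w(\nu^k)/t_k\to\zeta^0$ and $Z_k$ converges to a closed convex set $Z\ni\zeta^0$ \cite[4.15 and 4.18]{RW98}. By \eqref{polar}, $Z\subseteq\C^\circ$. Fix $\mu\in D^\circ$ and $R>0$. Since $t_k/s_k\to0$, the point $\nu^k+Rt_k(\mu-\nu^k)$ lies in $D^\circ\cap\B_{s_k}(\nu^k)$ for large $k$. Its image in $Z_k$ tends to $\zeta^0+Rw(\mu)$. So the recession cone of $Z$ contains $w(D^\circ)$, and therefore contains $\C^\circ$. Finally, the choice $\nu^k=\om$ gives $0\in Z$, whence $Z=\C^\circ$.
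\end{proof}

\begin{theorem}\label{chara}
Let $\gamma\in(0,1]$.
\begin{itemize}
\item[(a)] \Mg\ holds if and only if $\Zg=\{\C^\circ\}$.
\item[(b)] \Pg\ holds if and only if there is no $Z\in\Zg$ for which \eqref{IZ} has a nonzero solution.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(a)} ``$\Longrightarrow$''. By Lemma \ref{linearize}(c) and \eqref{scales}, $\dist(\nu^k,M_0)=O(t_k^\gamma)=o(s_k)$. Thus $0\in Z_k$ for large $k$, and the limit is $\C^\circ$.

``$\Longleftarrow$''. Suppose that \Mg\ fails. Then there is no constant $c$ such that
\begin{equation}\label{halving}
 \dist\big(\nu,M_{\|w(\nu)\|/2}\big)\le c\|w(\nu)\|^\gamma\quad\text{for all $\nu\in D^\circ$ near $\om$}.
\end{equation}
Indeed, under \eqref{halving} we could start at $\nu$ and halve $\|w\|$ repeatedly by steps of total length at most $c\|w(\nu)\|^\gamma/(1-2^{-\gamma})$. For $\nu$ close to $\om$ the iterates would stay where \eqref{halving} holds and converge to a point of $M_0$. Lemma \ref{linearize}(c) would then give \Mg.

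Hence there are $\nu^k\to\om$ in $D^\circ$ for which $t_k:=\|w(\nu^k)\|>0$ and $s_k:=\frac12\dist(\nu^k,M_{t_k/2})$ satisfy $t_k^\gamma/s_k\to0$. Also $s_k\le\|\nu^k-\om\|\to0$. Every point of $Z_k$ has norm greater than $1/2$. So a subsequential limit belongs to $\Zg\setminus\{\C^\circ\}$.

\medskip\noindent
{\bf(b)} ``$\Longrightarrow$''. Let $Z=\lim Z_k\in\Zg$, and suppose that $\xi\ne0$ solves \eqref{IZ}. Put $v:=\xi-H\xi$, so that $\Pi_Z(v)=-H\xi$. By \cite[4.9]{RW98},
\[
 \zeta^k:=\Pi_{Z_k}(v)\to-H\xi,\qquad \xi^k:=v-\zeta^k\to\xi,\qquad \xi^k\in\N_{Z_k}(\zeta^k).
\]
Choose $\mu^k\in D^\circ\cap\B_{s_k}(\nu^k)$ with $w(\mu^k)=t_k\zeta^k$. This point maximizes $\ip{A\xi^k}{\cdot}$ over $D^\circ\cap\B_{s_k}(\nu^k)$. The center of the ball lies in $D^\circ$, so the sum rule gives $A\xi^k=d^k+e^k$ with $d^k\in\N_{D^\circ}(\mu^k)$ and $e^k\in\N_{\B_{s_k}(\nu^k)}(\mu^k)$. Moreover,
\[
 s_k\|e^k\|=\ip{e^k}{\mu^k-\nu^k}\le\ip{A\xi^k}{\mu^k-\nu^k}=\ip{\xi^k}{w(\mu^k)-w(\nu^k)}=O(t_k).
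\]
Since $\mu^k\in\N_D(t_kd^k)$, Lemma \ref{linearize}(b) applies with $u^k:=t_k\xi^k$ and $z^k:=t_kd^k$. It yields a KKT sequence with
\[
 b^k=O(t_k^2/s_k)=o(t_k^{2-\gamma}),\qquad a^k=t_k(H\xi^k+\zeta^k)+o(t_k)=o(t_k).
\]
As $\|u^k\|/t_k\to\|\xi\|>0$, property \Pg\ fails.

``$\Longleftarrow$''. If \Pg\ fails, there is a KKT sequence with $t_k:=\|u^k\|>0$, $a^k=o(t_k)$, $b^k=o(t_k^{2-\gamma})$ and $u^k/t_k\to\xi\ne0$. By Lemma \ref{linearize}(a),
\[
 w(\mu^k)/t_k\to-H\xi,\qquad e^k:=(z^k-Au^k)/t_k=o(t_k^{1-\gamma}).
\]
Put $\varepsilon_k:=\|e^k\|t_k^{\gamma-1}+t_k^\gamma\to0$, $s_k:=t_k^\gamma/\sqrt{\varepsilon_k}\le t_k^{\gamma/2}$ and $\nu^k:=\mu^k$. Then \eqref{scales} holds, and along a subsequence $Z_k\to Z\ni-H\xi$. Since $z^k\in\N_{D^\circ}(\mu^k)$, every $\mu\in D^\circ\cap\B_{s_k}(\mu^k)$ satisfies
\[
 \Big\langle\frac{u^k}{t_k},\frac{w(\mu)-w(\mu^k)}{t_k}\Big\rangle
 =\frac{\ip{z^k-t_ke^k}{\mu-\mu^k}}{t_k^2}\le\frac{\|e^k\|s_k}{t_k}\le\sqrt{\varepsilon_k}.
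\]
Passing to the limit gives $\xi\in\N_Z(-H\xi)$.
\end{proof}

\begin{remark}\label{easy}
Since $\C^\circ\in\Zg$, property \Pg\ forces $(\C,q)$ to be an $R_0$ pair. Conversely, for an $R_0$ pair \Mg\ implies \Pg. For $\gamma=1$ these two facts are close to \cite[Proposition 4.1]{LP19} and \cite[Theorem 5.6]{MS19}, and we claim no novelty for them. The preprint \cite{Pre26}, cited in \cite{ZD26}, also concerns error bounds and noncriticality; it was not available to us.
\end{remark}

\section{Redundancy of the calmness of $\M$}\label{sec4}

By Remark \ref{easy}, the question whether \Pg\ implies \Mg\ concerns only $R_0$ pairs. For these there is a dichotomy. Either the implication holds at every exponent, or a Lipschitz estimate for $x$ guarantees no H\"older estimate for $\lambda$.

\begin{theorem}\label{dichotomy}
Let $(\C,q)$ be an $R_0$ pair.
\begin{itemize}
\item[(a)] If it is essential, then \Pg\ and \Mg\ are equivalent, for each $\gamma\in(0,1]$, at every KKT point whose pair is isomorphic to $(\C,q)$.
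\item[(b)] If it is inessential, then some problem \eqref{prob} has a KKT point with pair isomorphic to $(\C,q)$ and a unique multiplier, at which $({\rm P}_1)$ holds and \Mg\ fails for every $\gamma\in(0,1]$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(a)} One implication is in Remark \ref{easy}. If \Mg\ fails, Theorem \ref{chara}(a) gives $Z\in\Zg$ with $0\notin Z$. Then \eqref{IZ} has a solution, which must be nonzero, and \Pg\ fails by Theorem \ref{chara}(b).

\medskip\noindent
{\bf(b)} Let $\mathbb{E}$ be the space containing $\C$, and let $Z$ be an admissible set for which \eqref{IZ} has no solution. Then $0\notin Z$. The recession cone of $Z$ is $\C^\circ$, so
\[
 \widehat Z:=\{(v,\tau)\mid\tau\ge0,\ v\in\tau Z+\C^\circ\}
\]
is a closed convex cone \cite[Theorem 8.2]{Roc70}. Its section at $\tau>0$ is $\tau Z$. The sections shrink as $\tau$ grows, because $Z\subseteq\C^\circ$. Take an even convex function $\omega\!:\R\to\R_+$ equal to $e^{-1/\eta^2}$ for small $\eta\ne0$. Then
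\[
 \Omega:=\{(v,\eta)\in\mathbb{E}\times\R\mid(v,\omega(\eta))\in\widehat Z\}
\]
is closed and convex, and $\K:=\epi\sigma_\Omega$ is a closed convex cone. Consider, at the origin, the problem
\[
 \min_{(x,\alpha)\in\mathbb{E}\times\R}\big\{\alpha+\tfrac12q(x):\ (x,0,\alpha)\in\K\big\}.
\]
Write $a=(a_1,a_2)$ and $b=(b_1,b_2,b_3)$. For $a_2<1$, the perturbed KKT system says that $\lambda=(1-a_2)(v,\eta,-1)$ with $(v,\eta)\in\Omega$ and
\begin{equation}\label{modelKKT}
 Hx+(1-a_2)v=a_1,\qquad \alpha-b_3=\sigma_\Omega(x-b_1,-b_2)=\ip{x-b_1}{v}-b_2\eta.
\end{equation}
Since $0\notin Z$, the only multiplier at the origin is $(0,0,-1)$. Since $\sigma_\Omega(\cdot,0)=\sigma_{\C^\circ}$, the critical cone is $\C\times\{0\}$, and the form on it is $q$. Fix $z\in Z$. The vector $(\omega(\eta)z,\eta,-1)$ is a multiplier at the origin for $a=(\omega(\eta)z,0)$ and $b=0$, and its distance from $(0,0,-1)$ is at least $|\eta|$. So \Mg\ fails for every $\gamma$.

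Suppose that $({\rm P}_1)$ fails. Then there are solutions of \eqref{modelKKT} with $0<t_k:=\|(x^k,\alpha_k)\|\to0$ and $(a^k,b^k)=o(t_k)$. The first equation gives $v^k=-Hx^k+o(t_k)$. From $\omega(\eta_k)\dist(0,Z)\le\|v^k\|$ we see that $\eta_k\to0$ and that $\tau_k:=\omega(\eta_k)/t_k$ is bounded. The second part of \eqref{modelKKT} then gives $\alpha_k=o(t_k)$ and
\[
 (x^k-b_1^k)/t_k\in\N_{\tau_kZ+\C^\circ}(v^k/t_k).
\]
Along a subsequence $\tau_k\to\tau$ and $x^k/t_k\to\xi$ with $\|\xi\|=1$. As $\widehat Z$ is closed, $\xi\in\N_{\tau Z+\C^\circ}(-H\xi)$. If $\tau=0$, this contradicts the $R_0$ property. If $\tau>0$, then $\xi/\tau$ solves \eqref{IZ}, again a contradiction.
\end{proof}

To recognize essential pairs we use a deformation argument of the kind familiar from the theory of critical groups at infinity \cite{BL97}. Recall that a pointwise convergent sequence of finite convex functions $\psi_k\to\psi$ converges locally uniformly. Moreover, if $y^k\to y$ and $\varepsilon>0$, then $\partial\psi_k(y^k)\subseteq\partial\psi(y)+\B_\varepsilon$ for large $k$ \cite[Theorems 10.8 and 24.5]{Roc70}.

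\begin{lemma}\label{deform}
Let $\psi,\psi_0$ be finite convex functions on a Euclidean space with $r^{-2}\psi(ry)\to\psi_0(y)$ for every $y$ as $r\to\infty$. Let $Q$ be a quadratic form, and put $\Phi:=\psi-Q$ and $\Phi_0:=\psi_0-Q$. Suppose that $0\notin\partial\Phi(y)$ for all $y$ and $0\notin\partial\Phi_0(y)$ for all $y\ne0$. Then $\{\Phi_0<0\}$ and $\{\Phi_0>0\}$ are both contractible.
\end{lemma}
\begin{proof}
The function $\Phi_0$ is positively homogeneous of degree two. Both subdifferentials are upper semicontinuous with compact convex values. Separation and a partition of unity give a smooth map $V_0$ on the unit sphere such that $\ip{v}{V_0(y)}\le-2$ for all $v\in\partial\Phi_0(y)$. By convergence of subdifferentials and compactness of the sphere, there is $R\ge1$ such that
\[
 \ip{v}{V_0(y/\|y\|)}\le-1\qquad\text{whenever }\|y\|\ge R,\ v\in\partial\Phi(y)\cup\partial\Phi_0(y).
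\]
A second partition of unity gives a bounded smooth vector field $V$, equal to $V_0(y/\|y\|)$ outside $\B_{2R}$, with $\ip{v}{V(y)}\le-1$ for all $y$ and all $v\in\partial\Phi(y)$. Along its flow $\varphi_s$, the function $\Phi$ decreases at rate at least one. So does $\Phi_0$ outside $\B_{2R}$.

Put $U_0:=\{\Phi_0<0\}$ and $U:=\{\Phi<\min_{\B_{2R}}\Phi\}$. The set $U$ is forward invariant and misses $\B_{2R}$, so $U\cap U_0$ is forward invariant. Every compact set is carried into $U$, and later into $U\cap U_0$, in finite time. In particular $U_0\ne\emptyset$.

Let $E\subseteq U_0$ be compact. Dilation deforms $E$ within $U_0$ to a set $rE\subseteq U\cap U_0$, for $r$ large. The flow deforms $rE$ within $U_0$ to $\varphi_s(rE)$. For large $s$, the map $\varphi_s$ sends the whole convex hull of $rE$ into $U_0$. Hence the inclusion $E\to U_0$ is null-homotopic. Thus the open set $U_0$ is connected and has trivial homotopy groups, and it is contractible by Whitehead's theorem. The same argument with $-\Phi$, $-\Phi_0$ and $-V$ treats $\{\Phi_0>0\}$.
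\end{proof}

\begin{theorem}\label{topological}
An $R_0$ pair for which $\C_-$ is not contractible is essential. Consequently, if $\C_-$ is not contractible at a KKT point, then \Pg\ implies \Mg\ for every $\gamma\in(0,1]$, and $\SK$ has the strong calmness if and only if $\XK$ has the pseudo-isolated calmness.
\end{theorem}
\begin{proof}
Let $(\C,q)$ be an $R_0$ pair, and let $Z$ be admissible with \eqref{IZ} unsolvable. We show that $\C_-$ is contractible. Scale $H$ so that $\|H\|<1$, and put
\[
 \psi(x):=\tfrac12\dist^2(x-Hx,Z),\quad \psi_0(x):=\tfrac12\dist^2(x-Hx,\C^\circ),\quad Q(x):=\tfrac12\big(\|x\|^2-q(x)\big).
\]
Here $Q-\psi$ is the forward-backward envelope \cite{PB13} of $\frac12q+\sigma_Z$. For $z\in Z$ we have $z+\C^\circ\subseteq Z\subseteq\C^\circ$, so the two distances differ by at most $\|z\|$. Thus $r^{-2}\psi(rx)\to\psi_0(x)$. The gradient
\[
 \nabla(\psi-Q)(x)=-(I-H)\big(Hx+\Pi_Z(x-Hx)\big)
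\]
vanishes exactly at the solutions of \eqref{IZ}, hence nowhere. Likewise $\nabla(\psi_0-Q)$ vanishes only at $0$. By Lemma \ref{deform}, the set $U:=\{Q-\psi_0<0\}$ is contractible.

For each $x$, consider the convex function
\[
 m_x(y):=\tfrac12q(y)+Q(y-x)=Q(x)+\tfrac12\|y\|^2-\ip{x-Hx}{y}.
\]
It majorizes $\frac12q$ and agrees with it at $x$. Its minimum over $\C$ equals $(Q-\psi_0)(x)$ and is attained at $T(x):=\Pi_\C(x-Hx)$. It follows that $\C_-\subseteq U$ and $T(U)\subseteq\C_-$. For $x\in\C_-$, the function $m_x$ is negative at both ends of the segment $[x,T(x)]$, so this segment lies in $\C_-$. Thus $\C_-$ is nonempty, and its identity map is homotopic to a map that factors through $U$. Hence $\C_-$ is contractible.

The remaining assertions follow from Remark \ref{easy} and Theorem \ref{dichotomy}(a).
\end{proof}

The theorem applies when $q\ge0$ on $\C$. It also applies at saddle points: for $\C=\R^2_+$ and $q(\xi)=4\xi_1\xi_2-\|\xi\|^2$, the set $\C_-$ has two components. The next example shows both sides of the dichotomy in one semidefinite program.

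\begin{example}\label{sdp}
Minimize $x_2$ subject to ${\rm Diag}(x_2+x_1^2,\,x_1,\,x_2-x_1^2)\in\mathbb{S}^3_+$. The origin is the unique minimizer. Its multipliers are the matrices $-Y$ with $Y\succeq0$, $Y_{22}=0$ and $Y_{11}+Y_{33}=1$. We have $\C=\R_+\times\{0\}$ and $q(\xi)=2(Y_{33}-Y_{11})\xi_1^2$.

At $Y=e_ie_i^{\mathsf T}$ with $i\in\{1,3\}$, property \Mg\ holds exactly when $\gamma\le1/2$. For necessity, test Lemma \ref{linearize}(c) with $(e_i+\eta e_2)(e_i+\eta e_2)^{\mathsf T}$. For sufficiency, set the second row and column of a nearby $Y\succeq0$ to zero, at cost $O(\sqrt{Y_{22}})$, and then normalize the trace.

For $i=3$ the pair is $R_0$ and $\C_-=\emptyset$. So the best exponent of $\|b\|$ in the primal estimate is $2/3$. For $i=1$ the set $\C_-$ is an open ray. Every solution of \eqref{IZ} lies in $\C$ and has $q(\xi)\ge0$, hence is zero. So $({\rm P}_1)$ holds by Theorem \ref{chara}(b), although $({\rm M}_1)$ fails.
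\end{example}

At a local minimizer, the second behavior disappears once the primal estimate is required for all multipliers.

\begin{corollary}\label{minimizer}
Let $\ox$ be a local minimizer of \eqref{prob} for $(a,b)=(0,0)$ with $\Lambda\ne\emptyset$, and let $\gamma\in(0,1]$. Suppose that the inequality in \Pg\ holds for all $(x,a,b)$ near $(\ox,0,0)$ with $x\in\XK(a,b)$. Then, at every $\ol\in\Lambda$, we have $q>0$ on $\C\setminus\{0\}$ and \Mg\ holds. The converse is true under Robinson's constraint qualification.
\end{corollary}
\begin{proof}
Fix $\ol\in\Lambda$ and put $p:=1/(2-\gamma)>1/2$. Choose $\delta>0$ such that $\ox$ is optimal on $\B_\delta(\ox)$. Let $(u^k,b^k)$ minimize
\[
 \Psi_k(u,b):=f(\ox+u)-f(\ox)+\|u\|^4+\ip{\ol}{b}+k\|b\|^{2p}
\]
subject to $\|u\|\le\delta$ and $g(\ox+u)-b\in\K$. The minimum is attained and is at most $0$. On the constraint set $\ip{\ol}{b}\ge\ip{\ol}{g(\ox+u)-\oy}$. As $\nabla_xL(\ox,\ol)=0$, this gives
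\begin{equation}\label{penalty}
 k\|b^k\|^{2p}\le c\|u^k\|^2
\end{equation}
with $c$ independent of $k$. Thus $b^k\to0$, and the optimality of $\ox$ and the quartic term force $u^k\to0$. The optimality conditions in the variables $u$ and $y=g(\ox+u)-b\in\K$ show that $\ox+u^k\in\XK(-4\|u^k\|^2u^k,b^k)$. Hence $\|u^k\|\le2\kappa\|b^k\|^p$ for large $k$. Together with \eqref{penalty}, this yields $(u^k,b^k)=(0,0)$ for some $k$. For this $k$ we have $\Psi_k\ge0$ on the constraint set.

Let $\xi\in\C$. For small $t>0$, metric regularity of $\Xi$ gives $b_t=O(t^2)$ with $\Xi(g(\ox+t\xi)-b_t)=tA\xi\in D\cap\om^\perp$. Then $\ip{\ol}{b_t}=\ip{\om}{G(\ox+t\xi)}+O(t^3)$. Since $4p>2$,
\[
 0\le\Psi_k(t\xi,b_t)=\tfrac12t^2q(\xi)+o(t^2).
\]
So $\C_-=\emptyset$, and Theorem \ref{topological} gives \Mg. A zero of $q$ in $\C$ minimizes $q$ over $\C$, and therefore equals $0$ by the $R_0$ property.

Conversely, the stated conditions give \Pg\ at every multiplier by Remark \ref{easy}. Under Robinson's condition, the multipliers attached to any sequence $(x^k,a^k,b^k)\to(\ox,0,0)$ are bounded and cluster in $\Lambda$. The estimate follows by contradiction.
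\end{proof}

For $\gamma=1$ and a unique multiplier, Corollary \ref{minimizer} shows that the isolated calmness of $\XK$ at a local minimizer already implies that of $\SK$. Ding, Sun and Zhang \cite{DSZ17} characterized the latter by second-order sufficiency and the strict Robinson condition. The strict Robinson condition is thus necessary for the Lipschitz estimate on $x$ alone.

\section{Essential pairs of Lorentzian signature}\label{sec5}

We now seek a converse to Theorem \ref{topological}. By a \emph{gauge} we mean a finite sublinear function $\rho$ on $\R^n$ that is positive off the origin. To it we attach the pair
\[
 \C:=\{(t,y)\in\R\times\R^n\mid t\ge\rho(y)\},\qquad q(t,y):=t^2-\|y\|^2,
\]
so that $H(t,y)=(t,-y)$. We also put
\[
 F(y):=\tfrac12\big(\rho(y)^2-\|y\|^2\big),\qquad S_\pm:=\{y\in S^{n-1}\mid\pm(\rho(y)-1)>0\}.
\]
The set $\C_-=\{\rho(y)\le t<\|y\|\}$ is homotopy equivalent to $S_-$. A nonzero $(t,y)$ satisfies $(-t,y)\in\N_\C(t,y)$ exactly when $t=\rho(y)$ and $y\in\rho(y)\partial\rho(y)$. So the pair is $R_0$ if and only if $0\notin\partial F(y)$ for all $y\ne0$. In that case we call $\rho$ an \emph{$R_0$ gauge}.

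\begin{theorem}\label{lorentz}
Let $\rho$ be an $R_0$ gauge on $\R^n$ with $n\ge6$. Its pair is inessential if and only if $S_-$ and $S_+$ are both contractible. The ``only if'' part holds for every $n$.
\end{theorem}
\begin{proof}
``$\Longrightarrow$''. Let $Z$ be admissible with \eqref{IZ} unsolvable, and put
\[
 \psi(y):=\min_t\big\{\tfrac12t^2+\sigma_Z(t,y)\big\}.
\]
On $\C$ we have $-\dist(0,Z)\|\xi\|\le\sigma_Z(\xi)\le0$. Hence $\psi$ is finite and convex, and $r^{-2}\psi(ry)\to\frac12\rho(y)^2$. If $y\in\partial\psi(y)$ and $t$ attains the minimum, then $(-t,y)\in\partial\sigma_Z(t,y)$, which is excluded. Lemma \ref{deform} with $Q=\frac12\|\cdot\|^2$ shows that $\{F<0\}$ and $\{F>0\}$ are contractible. So are $S_-$ and $S_+$.

\medskip\noindent
``$\Longleftarrow$''. Proposition \ref{removal} in the Appendix provides a function $\phi$ that agrees with $F$ outside a ball and satisfies $0\notin\partial\phi(y)$ for all $y$. On each ball, $\phi$ is the maximum of a $C^2$-bounded family of functions. We turn $\phi$ into an admissible set in three steps.

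\medskip\noindent
{\bf Step 1: a convex subset of $\C$.} For $\delta\in(0,1)$ let
\[
 \theta(y):=\sqrt{1+\|y\|^2+2\delta\phi(y)}.
\]
The point $(1,0)$ is interior to both $\C$ and $\C^*$. Replace $\phi$ by $\varepsilon^2\phi(\cdot/\varepsilon)$ with $\varepsilon$ small. We may then assume that, for some $r>0$, $\phi=F$ outside $\B_r$ and
\begin{equation}\label{interior}
 (\theta(y),y)\in{\rm int}\,\C,\qquad(\theta(y),-y-\delta v)\in{\rm int}\,\C^*
\end{equation}
for all $y\in\B_r$, $v\in\partial\phi(y)$ and $\delta\in(0,1)$.

Outside $\B_r$, the function $\theta$ agrees with the convex function $\sqrt{1+(1-\delta)\|y\|^2+\delta\rho(y)^2}$. On $\B_{2r}$ it is a maximum of functions that are $O(\delta)$-close in $C^2$ to $\sqrt{1+\|y\|^2}$, whose Hessian is positive definite. Fix $\delta$ so small that these functions are convex on $\B_{2r}$. Then $\theta$ is locally convex, hence convex. Define
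\[
 \Gamma:=\{(t,y)\in\C\mid t\ge\theta(y)\}+\C.
\]
This set is convex, and it is closed because $\C$ is pointed. Also $\Gamma+\C=\Gamma\subseteq\C\setminus\{0\}$.

\medskip\noindent
{\bf Step 2: no $\xi\in\Gamma$ satisfies $-H\xi\in\N_\Gamma(\xi)$.} Suppose that $\xi=m+c$ does, where $m=(t,y)\in\C$, $t\ge\theta(y)$ and $c\in\C$. Then $-H\xi$ is normal to each summand of $\Gamma$ at the corresponding point. From the second summand we get $H\xi\in\C^*$ and $\ip{H\xi}{c}=0$. Thus $q(\xi)>0$ by \eqref{R0}. The first summand is an intersection of two convex sets with a common interior point, so
\[
 H\xi=\alpha\,(\theta(y),-y-\delta v)+c^*,
\]
where $\alpha\ge0$, $\alpha(t-\theta(y))=0$, $v\in\partial\phi(y)$ and $c^*\in\C^*\cap m^\perp$. If $\alpha=0$, then $q(\xi)=\ip{c^*}{m}+\ip{H\xi}{c}=0$. Hence $\alpha>0$ and $t=\theta(y)$.

Suppose that $\|y\|\le r$. The first part of \eqref{interior} gives $c^*=0$, and the second then gives $c=0$. So $(t,-y)=\alpha(t,-y-\delta v)$. This forces $v=0$, a contradiction.

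Suppose that $\|y\|>r$. Then $v=\rho(y)d_1-y$ with $d_1\in\partial\rho(y)$. Also $c^*=\beta(t,-\rho(y)d_2)$ with $d_2\in\partial\rho(y)$ and $\beta\ge0$, where $\beta=0$ unless $t=\rho(y)$. Therefore, for some $d\in\partial\rho(y)$,
\begin{equation}\label{key}
 H\xi=\alpha'Hm+\beta'(t,-\rho(y)d),\qquad\alpha':=\alpha(1-\delta)>0,\quad\beta':=\alpha\delta+\beta>0.
\end{equation}
Since $t\ge\rho(y)$, the vector $(t,-\rho(y)d)$ lies in $\C^*$. Pairing \eqref{key} with $c$ gives $\ip{Hm}{c}\le0$, and so
\[
 q(c)=\ip{H\xi}{c}-\ip{Hm}{c}\ge0.
\]
But $q$ has only one positive eigenvalue and $q(\xi)>0$, so $q$ is negative definite on $(H\xi)^\perp$. Hence $c=0$ and $\xi=m$. The first coordinate of \eqref{key} now gives $\alpha'+\beta'=1$, and the second gives $y=\rho(y)d$. This contradicts the $R_0$ property.

\medskip\noindent
{\bf Step 3: the admissible set.} Let $Z:=\{z\mid\sigma_\Gamma(z)\le-1\}$. It is nonempty because $0\notin\Gamma$, and it is admissible because $\Gamma+\C=\Gamma\subseteq\C$. We claim that $\sigma_Z(\xi)\le-1$ implies $\xi\in\Gamma$. Indeed, if $\xi\notin\Gamma$, there is $z$ with $\ip{z}{\xi}>\sigma_\Gamma(z)$. Then $z\in\C^\circ$ and $\sigma_\Gamma(z)\le0$. After adding a small positive multiple of a point of $Z$ and rescaling, we have $\ip{z}{\xi}>\sigma_\Gamma(z)=-1$. This proves the claim.

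Suppose that $\xi$ solves \eqref{IZ}. Then $\xi\ne0$, so $q(\xi)>0$ by \eqref{R0}. Also $\sigma_Z(\xi)=-q(\xi)$, and the claim gives $\xi':=\xi/q(\xi)\in\Gamma$. Since $-H\xi\in Z$, we have $\ip{H\xi}{\cdot}\ge1=\ip{H\xi}{\xi'}$ on $\Gamma$. Thus $-H\xi'\in\N_\Gamma(\xi')$, contrary to Step 2. So the pair is inessential.
\end{proof}

\begin{remark}\label{realize}
Every smooth decomposition of the sphere occurs. Let $\chi$ be a smooth function on $S^{n-1}$ with regular value $0$. For small $\varepsilon>0$, the function $\rho(y):=\|y\|(1+\varepsilon\chi(y/\|y\|))$ is an $R_0$ gauge with $S_\pm=\{\pm\chi>0\}$. There are compact contractible $4$-manifolds in $S^4$ whose complement is not simply connected \cite{Lic03}. They give essential pairs with contractible $\C_-$. So the sufficient condition of Theorem \ref{topological} is not necessary.
\end{remark}

\begin{corollary}\label{undecidable}
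No algorithm, given $d_1,\dots,d_m\in\mathbb{Q}^{12}$ such that $\rho=\max_i\ip{d_i}{\cdot}$ is an $R_0$ gauge, decides whether pseudo-isolated calmness implies strong calmness at all KKT points whose pair is isomorphic to that of $\rho$.
\end{corollary}
\begin{proof}
By Theorem \ref{dichotomy}, the property to be decided is that the pair is essential. By a theorem of Novikov, contractibility of finite simplicial complexes of dimension at most $5$ is undecidable; see \cite[Appendix]{Tan16}. Let $\Delta$ be such a complex.

It embeds in $S^{11}$ and has a smooth regular neighborhood there \cite{Hir62}. The complement of this neighborhood is simply connected, by general position. Rational polyhedral gauges are dense among all gauges. So Remark \ref{realize} and Proposition \ref{stability} in the Appendix give a rational polyhedral gauge with three properties: it is $R_0$, the set $S_-$ is homotopy equivalent to $\Delta$, and $S_+$ is simply connected.

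Such a gauge can be found by exhaustive search. The first property is decidable by quantifier elimination. The compact semialgebraic sets $\{y\in S^{n-1}\mid\pm(\rho(y)-1)\ge0\}$ can be triangulated effectively \cite{BPR06}, and they have the homotopy types of $S_\pm$ by Proposition \ref{stability}. The other two properties then have finite certificates, namely simplicial maps and homotopies on subdivisions, and a derivation that all generators of the fundamental group are trivial. We enumerate gauges and certificates together until the search succeeds.

If $\Delta$ is contractible, then $S_+$ is acyclic by Alexander duality. Being simply connected, it is contractible. By Theorem \ref{lorentz}, the pair found is therefore inessential exactly when $\Delta$ is contractible.
\end{proof}

\section{Conclusions}

The calmness of the multiplier set mapping is a consequence of the primal estimate unless the negative part of the critical cone is contractible. In particular, under second-order sufficiency at the reference multiplier it cannot be replaced by any weaker assumption, even if only the estimate for $x$ is wanted. The exact condition for this redundancy is that the pair $(\C,q)$ be essential, and this condition is undecidable.

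Three limits of these results should be noted. The cone built in Theorem \ref{dichotomy}(b) is reducible at the reference point but need not be reducible elsewhere, although Example \ref{sdp} shows that the implication also fails for the semidefinite cone. Corollary \ref{undecidable} concerns all programs with a given pair, not a single program. Finally, a complete topological description of essential pairs has been obtained only for the class of Section \ref{sec5}.

\bigskip\noindent
{\bf\large Appendix}

\begin{aproposition}\label{stability}
Let $\rho$ be an $R_0$ gauge, and let gauges $\rho_k$ converge pointwise to $\rho$. For large $k$, the gauge $\rho_k$ is $R_0$. For each sign, the sets $S_\pm(\rho_k)$, $S_\pm(\rho)$ and $\{y\in S^{n-1}\mid\pm(\rho(y)-1)\ge0\}$ then have the same homotopy type.
\end{aproposition}
\begin{proof}
We work on $S^{n-1}$. Every $d\in\partial\rho(y)$ satisfies $\ip{d}{y}=\rho(y)$. Hence $0\in\partial F(y)$ if and only if $\rho(y)=1$ and some $d\in\partial\rho(y)$ has zero tangential part. By separation and a partition of unity, there are $\eta>0$ and a smooth tangent field $V$ with $\ip{d}{V(y)}\ge2$ for all $y$ in the band $\{|\rho-1|\le2\eta\}$ and all $d\in\partial\rho(y)$.

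For large $k$ we have $|\rho_k-\rho|<\eta$ on the sphere, and $\ip{d}{V(y)}\ge1$ for all $y$ in the band and all $d\in\partial\rho_k(y)$. So $\rho_k$ is $R_0$. Follow the flow of $-V$ until $\rho\le1-\eta$. This is a deformation retraction of each of $\{\rho_k<1\}$, $\{\rho<1\}$ and $\{\rho\le1\}$ onto $\{\rho\le1-\eta\}$. The flow of $V$ treats the other sign.
\end{proof}

We use the relative $h$-cobordism theorem \cite{Sma62,KS77} in the following form. Let $W$ be a compact smooth cobordism of dimension at least $6$ between manifolds with boundary $W_-$ and $W_+$. Suppose that the rest of $\partial W$ is given as a product $\partial W_-\times I$, where $I$ is an interval. If $W$ is simply connected and both inclusions $W_\pm\subseteq W$ are homotopy equivalences, then this product structure extends to a diffeomorphism $W\cong W_-\times I$. Its use to remove critical points, as in Step 1 below, is classical.

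\begin{aproposition}\label{removal}
Let $\rho$ be an $R_0$ gauge on $\R^n$, $n\ge6$, with $S_-$ and $S_+$ contractible. Then there is $\phi\!:\R^n\to\R$ such that $\phi=F$ outside a ball, $0\notin\partial\phi(y)$ for all $y$, and on each ball $\phi$ is the maximum of a $C^2$-bounded family of functions.
\end{aproposition}
\begin{proof}
{\bf Step 1: $\rho$ is $C^\infty$ off the origin.} We construct a smooth $\phi$. By the previous proof, $0$ is a regular value of $F|_{S^{n-1}}$. Choose $\varepsilon>0$ such that $I:=[-\varepsilon,\varepsilon]$ consists of regular values, and put
\[
 W:=\{y\in\B_1\mid F(y)\in I\},\qquad W_\pm:=\{y\in\B_1\mid F(y)=\pm\varepsilon\}.
\]
The set $W$ is a compact manifold with corners. It is star-shaped, hence contractible. Radial projection identifies $W_\pm$ with $\{y\in S^{n-1}\mid\pm F(y)\ge\varepsilon\}$, which is a deformation retract of $S_\pm$. So $W_\pm$ are contractible. The remaining part $W\cap S^{n-1}$ of the boundary is a product $\partial W_-\times I$ with $F$ as its second coordinate.

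By the $h$-cobordism theorem, this coordinate extends to a smooth function $\phi_0\!:W\to I$ that has no critical point and equals $F$ on $\partial W$. Extend $\phi_0$ by $F$ outside $W$. The extension is locally Lipschitz. At each point of $\partial W$, both pieces have positive derivative in a common direction: the product direction on $W\cap S^{n-1}$, and $\nabla F$ on $W_\pm$. Thus $0\notin\partial\phi_0(y)$ for all $y$.

Let $\phi_s$ be the mollification of $\phi_0$ at scale $s$. Let $\chi_0$ be a smooth cutoff equal to $1$ on $\B_2$ and supported in $\B_3$, and put $\phi:=\phi_0+\chi_0(\phi_s-\phi_0)$. This function is smooth and equals $F$ outside $\B_3$. For small $s$ it has no critical point in $\B_2$, because $\partial\phi_0$ is upper semicontinuous with convex values omitting $0$. It has none in $\B_3\setminus\B_2$, because $\phi_s\to F$ in $C^1$ there.

\medskip\noindent
{\bf Step 2: general $\rho$.} Take gauges $\rho_k\to\rho$ that are $C^\infty$ off the origin \cite[Section 3.4]{Sch14}, and let $F_k:=\frac12(\rho_k^2-\|\cdot\|^2)$. For large $k$, Proposition \ref{stability}, Step 1 and a rescaling give smooth functions $\phi_k$ without critical points that equal $F_k$ outside $\B_{1/2}$. Fix a smooth $\chi\!:\R^n\to[0,1]$ equal to $0$ on $\B_1$ and to $1$ outside $\B_2$, and put
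\[
 \phi:=\phi_k+\chi\,(F-F_k).
\]
Then $\phi=\phi_k$ on $\B_1$ and $\phi=F$ outside $\B_2$. On the compact annulus $1\le\|y\|\le2$,
\[
 \partial\phi\subseteq(1-\chi)\nabla F_k+\chi\,\partial F+(F-F_k)\nabla\chi.
\]
If the right side contained $0$ at points $y^k\to y$ for infinitely many $k$, convergence of subdifferentials and the convexity of $\partial F(y)$ would give $0\in\partial F(y)$. So for large $k$ we have $0\notin\partial\phi$ everywhere. Finally, $\phi$ is the sum of a smooth function and $\frac12\chi\rho^2$. Here $\chi\ge0$, and on each ball $\frac12\rho^2$ is the maximum of a bounded family of affine functions. This gives the last property.
\end{proof}

\end{document}
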